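# Data Aggregation Without Harm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pooling data across items can improve demand prediction on average while making it worse for a particular item, week, or category. We ask how much of the benefit survives when such harm is ruled out for all coefficient values and all sample sizes. Our setting is linear regression with fixed features and Gaussian errors of known variance, and errors are measured in units of that variance. Take any family of quadratic error measures, finite or infinite, whose linear span has dimension $J$, and any finite list of linear pooling models with prior weights $w_M$. We construct one predictor that is never worse than item-by-item least squares under any of these measures. Its total error exceeds that of each model $M$ by at most $2J+4\log(1/w_M)$, and the constant 2 cannot be lowered. We also show that any smooth positive forecast density for an item can be turned into a strict improvement for that item, provided its features have rank at least three. Finally, we determine the value of unknown clusters. With many items, bounded pooled coefficients, and orthogonal features, $d_c$ features pooled over $k$ unknown clusters cost $d_c(1-k^{-2/d_c})$ per item in the worst case, up to an additive constant and a lower-order term. This is achieved without harming any item.

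*Key words:* data aggregation, demand prediction, negative transfer, Stein estimation, oracle inequalities

## 1. Introduction

A retailer who fits a separate demand model for each stock-keeping unit (SKU) pays for every coefficient of every item. Cohen, Zhang, and Jiao (2022) reduce this cost by estimating each feature at the department, cluster, or SKU level. Their data aggregation with clustering (DAC) algorithm learns the levels and the clusters from data. They argue that aggregation lowers the total error and that it helps all items.

Their risk comparisons (Propositions 3 and 4) concern an oracle that is given the true levels and clusters. The cost of learning this structure is examined through experiments. The distinction matters, because pooling after a preliminary test can increase the error when coefficients are close but unequal (Sclove et al. 1972). A method that lowers the total error can also raise the error of some components (Efron and Morris 1972a).

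Moreover, a forecast has many users. One manager is judged on an item, another on a holiday week, and a third on a category total. Each can fall back on the decentralized model. We therefore ask whether a single forecast can protect all of them and still compete with the best aggregation structure.

### 1.1. Main Results and Contributions

All results are for Gaussian linear regression with fixed features. We call a predictor *safe* for an error measure if its expected error never exceeds that of the decentralized model.

Our main result (Theorem 1) is that **each linearly independent safety guarantee costs at most as much as estimating two more coefficients**. The error measures may overlap arbitrarily and may be infinite in number. The finitely many candidate models may couple the items arbitrarily and may all be wrong. No separation of clusters, bound on coefficients, or minimum sample size is needed. The price of two is attained in the model of Cohen et al. (Proposition 1). A common unknown noise variance is handled in Proposition 2.

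Our second result (Theorem 2) works one item at a time. Suppose that the item's features have rank at least three, and that the other items supply a smooth positive forecast density for its data, with Kullback–Leibler (KL) error $D$. Then the item's error can be made at most $2+2D$, and also strictly smaller than its decentralized error, however poor the forecast is.

Our third result (Theorem 3) answers the question about unknown structure when there are many items. Suppose that the features are bounded and of full rank, and that the pooled coefficients are bounded. Then a safe predictor has limiting error per item at most
$$d_n+d_c\big(1-k^{-2/d_c}\big)+4,$$
where $d_n$ and $d_c$ count the SKU-level and cluster-level features. For orthogonal features, no predictor, safe or not, can improve the middle term to leading order.

### 1.2. Related Literature

Three streams of work are closest to ours.

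**Shrinkage and model averaging:** Stein (1981) showed that superharmonic functions generate estimators that dominate least squares. George (1986) mixed such functions to shrink toward several targets; see Bhagwat et al. (2026) for recent progress. These results protect one loss function. Leung and Barron (2006) proved an oracle inequality for exponential weights with remainder $4\log(1/w_M)$, without a dominance guarantee. Their inequality is the case $J=0$ of Theorem 1. We use Stein's risk formula, George's mixing device, and a form of Leung and Barron's convexity argument.

**Several losses at once:** Brown (1975) studied when some improvement is possible under a whole class of losses. Matsuda and Strawderman (2022) showed that the estimator of Efron and Morris (1972b) improves every linear combination of items, and Matsuda (2022) compared it with the best linear shrinkage rule. In our notation, that estimator needs a common design and more features than items. The flat priors on variance components that we use extend Stein's harmonic prior and its matrix version (Matsuda and Komaki 2015). To our knowledge, no earlier result combines an arbitrary family of dominance constraints with an oracle inequality over arbitrary linear models.

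**Data pooling and transfer:** Green and Strawderman (1991), Chen et al. (2015), and Wang and Lin (2026) protect a single target that borrows outside data. Gupta and Kallus (2022) study the average benefit of pooling many optimization problems. Duan and Wang (2023) and Kim (2026) guard against negative transfer up to constant or logarithmic factors. Our safety guarantees are exact.

**Structure of the paper.** Section 2 sets up the model. Section 3 treats general families of guarantees, and Section 4 treats individual items and the value of clustering. Section 5 concludes. All proofs are in the Appendix.

## 2. Model

There are $n$ items and $d$ features. Item $i$ has $m_i$ observations,
$$Y_i=X_i\beta_i+\epsilon_i,\qquad \epsilon_i\sim N(0,\sigma^2I_{m_i}).$$
The matrices $X_i$ are fixed, and the errors are independent across items. Unless stated otherwise, $\sigma$ is known.

Let the columns of $O_i$ be an orthonormal basis of the column space of $X_i$. Put $Z_i=O_i'Y_i/\sigma$ and $\theta_i=O_i'X_i\beta_i/\sigma$. Stacking the items gives
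$$Z\sim N(\theta,I_N),\qquad \theta\in\mathbb R^N,\qquad N=\sum_i\operatorname{rank}X_i .$$
A *predictor* $\hat\theta$ yields the fitted demand $\sigma O_i\hat\theta_i$. The decentralized predictor is $Z$.

For a positive semidefinite matrix $L$, define
$$R_L(\hat\theta)=\mathbb E_\theta\big[(\hat\theta-\theta)'L(\hat\theta-\theta)\big].$$
We write $R_i=\mathbb E\|\hat\theta_i-\theta_i\|^2$ for the error of item $i$, and $R=\sum_iR_i$ for the total error. Up to scaling, $R$ is the expectation of the loss in Proposition 3 of Cohen et al. When each $X_i$ has rank $d$, the mean squared error of any linear forecast of expected demand is also of the form $R_L$. This includes forecasts at new prices and forecasts of category totals.

**Definition 1.** *A predictor is* safe *for a family $\mathcal L$ of positive semidefinite matrices if $R_L(\hat\theta)\le R_L(Z)=\operatorname{tr}L$ for all $L\in\mathcal L$ and all $\theta\in\mathbb R^N$. We write $J=\dim\operatorname{span}\mathcal L$.*

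Protecting all items, and hence all weighted groups of items, requires $J\le n$. Protecting the out-of-sample error of each item, for a given feature distribution, adds at most $n$. Each week adds at most one. Protecting all linear combinations of $g$ category totals adds at most $g(g+1)/2$.

An *aggregation structure* $M$ consists of a partition $(D_s,D_c,D_n)$ of the features, a number of clusters $k\le K$, and a map $\mathcal C$ from items to $\{1,\dots,k\}$. Coefficients in $D_s$ are common to all items, those in $D_c$ are common within clusters, and those in $D_n$ are free. We call the first two kinds *pooled*, and denote the sizes of the three sets by $d_s,d_c,d_n$.

The structure confines $\theta$ to a subspace $V_M$ of dimension at most $d_x=nd_n+kd_c+d_s$. The aggregated estimator projects $Z$ onto $V_M$. Its total error is
$$R^*_M=\operatorname{dist}(\theta,V_M)^2+\dim V_M .$$
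We use the same notation for any affine subspace $V_M$.

## 3. Data Aggregation Under Many Guarantees

We consider predictors of the form $Z+2\nabla\log u(Z)$. Such a predictor is safe for $L$ if $\operatorname{tr}(L\nabla^2u)\le0$. Its total error is at most $N-4\,\mathbb E\log u(Z)$ if $-\Delta u\ge u\log u$. Both conditions are preserved under averaging. It therefore suffices to find, for each model, a function that satisfies both and is large near that model.

**Lemma 1.** *Let $\mathcal B$ be a family of positive semidefinite $p\times p$ matrices whose span has dimension $j$. There are a smooth bounded function $v>0$ on $\mathbb R^p$ and a matrix $0\preceq \bar H\preceq I$ with $\operatorname{tr}\bar H\ge p-2j$ such that, everywhere,*

*(a) $\operatorname{tr}(B\nabla^2v)\le0$ for all $B\in\mathcal B$;*

*(b) $-\Delta v\ge v\log v$;*

*(c) $4\log v(y)\ge 2\operatorname{tr}\bar H-y'\bar Hy$.*

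The construction gives each protected user a variance component, through which the data can release that user from the model. Let $\mathcal T$ be the closed convex cone generated by $\mathcal B$, and let $dT$ be Lebesgue measure on its span. If the denominator below is finite, one can take
$$v(y)=e^{(p-2j)/2}\,
\frac{\int_{\mathcal T}\det(I+T)^{-1/2}\exp\{-y'(I+T)^{-1}y/4\}\,dT}{\int_{\mathcal T}\det(I+T)^{-1/2}\,dT}.\tag{1}$$
Otherwise, $v$ is a limit of averages of damped versions of (1). Property (a) comes from the invariance of the cone under translation by its own elements. Properties (b) and (c) come from its invariance under dilation, which is why only its dimension matters.

---

**Algorithm 1** Safe aggregation

**Input:** A family $\mathcal L$, and finitely many affine subspaces $V_M$ with weights $w_M>0$ summing to one.

**For each model $M$:**

1. Choose $z_M\in V_M$ and an orthonormal basis $Q_M$ of the directions orthogonal to $V_M$.
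2. Obtain $v_M$ from Lemma 1 with $\mathcal B=\{Q_M'LQ_M:L\in\mathcal L\}$. If $V_M=\mathbb R^N$, take $v_M=1$.
3. Set $u_M(z)=v_M(Q_M'(z-z_M))$.

**Output:** $\hat\theta=Z+2\nabla\log u(Z)$, where $u=\sum_Mw_Mu_M$.

---

**Theorem 1.** *For any family $\mathcal L$ and any finite list of affine models, the output of Algorithm 1 is safe for $\mathcal L$. For every $\theta$, it satisfies*
$$R(\hat\theta)\le\min_M\Big\{R^*_M+4\log\frac1{w_M}\Big\}+2J.\tag{2}$$

The cost of choosing the model is paid once, however many users are protected. For aggregation structures, we take $w_M=3^{-d}K^{-1}k^{-n}$ and obtain the following bound.

**Corollary 1.** *For any feature matrices and sample sizes, there is a predictor that is safe for every item and satisfies*
$$R(\hat\theta)\le\min_M\big\{\operatorname{dist}(\theta,V_M)^2+d_x+4n\log k\big\}+2n+4\log(3^dK).$$
*It can be made safe for $J'$ further quadratic error measures at an extra cost of $2J'$.*

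The next result shows that the term $2J$ is a real cost.

**Proposition 1.** *Suppose that each $X_i$ has rank $d$. Fix a structure with $d_s+d_c\le2$ and any values of its pooled coefficients. If $\hat\theta$ is safe for every item, then the supremum of $R(\hat\theta)$ over the SKU-level coefficients equals the decentralized error $nd$.*

With $d_s=2$ and $d_c=0$, the oracle saves $2n-2$, whereas a safe predictor saves nothing in the worst case. With $d=2$, the single model $V=\{0\}$, and $\theta=0$, every predictor that is safe for all items has error exactly $2n=2J$. Hence the constant 2 in (2) cannot be lowered for any $J\ge 1$.

We close this section with two extensions.

**Unknown variance.** Suppose that $\sigma$ is common to all items but unknown. Split the decentralized residuals into two orthogonal parts. Let their sums of squares be $S_1$ and $S_2$, with $\nu_1\ge1$ and $\nu_2\ge5$ degrees of freedom. Put $s^2=S_2/(\nu_2-4)$ and $\tilde Z=\sigma Z$, both of which are observed. Estimate $\sigma\theta$ by
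$$\sigma\tilde\theta=\tilde Z+\frac{2S_1}{(\nu_1+2)s}\,(\nabla\log u)(\tilde Z/s).$$

**Proposition 2.** *Suppose that all $V_M$ are linear subspaces, and let $\bar R$ be the right side of (2). Then $\tilde\theta$ is safe for $\mathcal L$ at every $\sigma$, and*
$$N-R(\tilde\theta)\ge\frac{\nu_1}{\nu_1+2}\cdot\frac{\nu_2-4}{\nu_2-2}\,(N-\bar R).$$

**Correlated errors.** If the errors have a known nonsingular covariance across items and weeks, we first whiten the data. The items' error measures then overlap, which Theorem 1 allows. The baseline becomes unrestricted generalized least squares, and (2) holds for the whitened total error.

## 4. Individual Items and the Value of Clustering

Theorem 1 does not say how the gain is divided among the items. Its term $4n\log k$ is also larger than necessary. We address both points with a second construction, which protects the item errors $R_i$.

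### 4.1. A Guarantee for Each Item

Let $\varphi$ denote the standard normal density, and let $Z_{-i}$ denote the data of the other items. A *forecast* for item $i$ is a smooth positive density $f(\cdot\mid Z_{-i})$ for $Z_i$ that depends measurably on $Z_{-i}$. It may come from any method. Its error is
$$D=\mathbb E\,\mathrm{KL}\big(\varphi(\cdot-\theta_i)\,\big\|\,f(\cdot\mid Z_{-i})\big)\in[0,\infty].$$

**Theorem 2.** *Let $r=\operatorname{rank}X_i\ge3$. For every forecast $f$, there is a predictor $\hat\theta_i$ such that, for every $\theta$,*
$$\mathbb E\big[\|\hat\theta_i-\theta_i\|^2\,\big|\, Z_{-i}\big]\le r-\mathbb E[G\mid Z_{-i}],
\qquad G=2\pi e\,(r-2)\,f(Z_i\mid Z_{-i})^{2/r}.\tag{3}$$
*Consequently, $R_i<r$ and*
$$R_i\le r-(r-2)e^{-2D/r}\le2+2D.$$

This is a safe, pointwise counterpart of Stam's (1959) inequality between Fisher information and entropy. The proof uses the Sobolev criterion for a Schrödinger operator to have no bound states (Glaser et al. 1976).

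As an example, suppose that running DAC on the old items produces candidate values $\mu_1,\dots,\mu_k$ for the vector $\theta_i$ of a new item. The forecast $f=k^{-1}\sum_c\varphi(\cdot-\mu_c)$ gives
$$R_i\le2+2\log k+\mathbb E\min_c\|\mu_c-\theta_i\|^2 .$$
If all the candidates are wrong, the item is still better off than under the decentralized model.

### 4.2. The Value of Unknown Clusters

Define
$$\psi=d_c\big(1-k^{-2/d_c}\big),$$
with $\psi=0$ when $d_c=0$. Then $\psi\le\min(d_c,2\log k)$. Let $\gamma\in\mathbb R^{d_s+kd_c}$ collect the pooled coefficients, and put
$$\Lambda=\max_i\|X_i\|_{\rm op}^2/\sigma^2,\qquad \omega=\|\gamma\|^2+(d_s+kd_c)\log(1+n\Lambda).$$

**Theorem 3.** *Suppose that each $X_i$ has rank $d$.*

*(a) There is a predictor, which knows $K$ but neither the structure nor the coefficients, that is safe for every item. If $d\ge3$, it has $R_i<d$ for all $i$ and $\theta$. Whenever the coefficients follow a structure with $k\le K$,*
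$$\frac Rn\le d_n+\psi+4+\frac{2\omega}n+2d\sqrt{\frac{\log(3^dK)}n}.$$

*(b) Suppose that $X_i'X_i=mI_d$ for all $i$. For any levels and any $k$, there is a value of $\gamma$, not depending on $n$, such that every predictor satisfies*
$$\sup\frac Rn\ge d_n+\psi-C\big(1+\psi^{3/4}\big).$$
*Here $C$ is an absolute constant, and the supremum is over cluster assignments and SKU-level coefficients. The predictor need not be safe, and it may know the levels and $\gamma$.*

For fixed $d$ and $K$ and bounded $\Lambda$ and $\gamma$, the last two terms in part (a) vanish as $n\to\infty$. The number of observations per item does not need to grow.

### 4.3. Managerial Insights

- **Three pooled features are a minimum.** With two or fewer, no method can promise a uniform gain while protecting every item.
- **Department-level features keep their value.** With many items, they contribute at most a constant to the error per item, even when the levels must be learned.
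- **Cluster-level features are discounted.** In the worst case with orthogonal features, they keep roughly the fraction $k^{-2/d_c}$ of their oracle value. Clustering pays when many features share the same clusters.

For example, take $d_n=2$, $d_s=10$, $d_c=8$, and $k=4$. The decentralized error per item is 20. The safe predictor has limiting error below 8.4, however close the clusters are.

## 5. Conclusion

In Gaussian linear regression, aggregation need not trade one user's accuracy for another's. Any family of quadratic guarantees can be enforced exactly, at a cost of at most two coefficients per dimension of the family. Unknown clusters carry a separate cost, which we identified to leading order for orthogonal features.

Our results describe what is statistically attainable, and we do not claim efficient computation. Algorithm 1 sums over all candidate models and may involve a limit, while Theorem 2 requires solving a linear partial differential equation. We have not treated logistic or other non-Gaussian models. We also do not claim that the constant 4 in (2) is optimal.

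## References

Aubin T (1976) Problèmes isopérimétriques et espaces de Sobolev. *J. Differential Geom.* 11:573–598.

Bhagwat P, Strawderman WE, George EI (2026) Proper Bayes minimax multiple shrinkage estimation. arXiv:2607.23717.

Blyth CR (1951) On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* 22:22–42.

Brown LD (1971) Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* 42:855–903.

Brown LD (1975) Estimation with incompletely specified loss functions (the case of several location parameters). *J. Amer. Statist. Assoc.* 70:417–427.

Cesa-Bianchi N, Lugosi G (2006) *Prediction, Learning, and Games* (Cambridge University Press).

Chen A, Owen AB, Shi M (2015) Data enriched linear regression. *Electron. J. Statist.* 9:1078–1112.

Cohen MC, Zhang R, Jiao K (2022) Data aggregation and demand prediction. *Oper. Res.* 70:2597–2618.

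Duan Y, Wang K (2023) Adaptive and robust multi-task learning. *Ann. Statist.* 51:2015–2039.

Efron B, Morris C (1972a) Limiting the risk of Bayes and empirical Bayes estimators, Part II. *J. Amer. Statist. Assoc.* 67:130–139.

Efron B, Morris C (1972b) Empirical Bayes on vector observations: An extension of Stein's method. *Biometrika* 59:335–347.

George EI (1986) Minimax multiple shrinkage estimation. *Ann. Statist.* 14:188–205.

Glaser V, Martin A, Grosse H, Thirring W (1976) A family of optimal conditions for the absence of bound states in a potential. *Studies in Mathematical Physics* (Princeton University Press), 169–194.

Green EJ, Strawderman WE (1991) A James–Stein type estimator for combining unbiased and possibly biased estimators. *J. Amer. Statist. Assoc.* 86:1001–1006.

Gupta V, Kallus N (2022) Data pooling in stochastic optimization. *Management Sci.* 68:1595–1615.

Kim SJ (2026) Multi-task linear regression without eigenvalue lower bounds: Adaptivity, robustness, and safety. arXiv:2605.17126.

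Leung G, Barron AR (2006) Information theory and mixing least-squares regressions. *IEEE Trans. Inform. Theory* 52:3396–3410.

Matsuda T (2022) Adapting to general quadratic loss via singular value shrinkage. arXiv:2205.13840.

Matsuda T, Komaki F (2015) Singular value shrinkage priors for Bayesian prediction. *Biometrika* 102:843–854.

Matsuda T, Strawderman WE (2022) Estimation under matrix quadratic loss and matrix superharmonicity. *Biometrika* 109:503–519.

Merhav N, Guo D, Shamai S (2010) Statistical physics of signal estimation in Gaussian noise: Theory and examples of phase transitions. *IEEE Trans. Inform. Theory* 56:1400–1416.

Sclove SL, Morris C, Radhakrishnan R (1972) Non-optimality of preliminary-test estimators for the mean of a multivariate normal distribution. *Ann. Math. Statist.* 43:1481–1490.

Stam AJ (1959) Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Inform. Control* 2:101–112.

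Stein C (1981) Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9:1135–1151.

Talenti G (1976) Best constant in Sobolev inequality. *Ann. Mat. Pura Appl.* 110:353–372.

Wang R, Lin X (2026) Divide-and-shrink: An efficient and heterogeneity-agnostic approach for transfer estimation using summary statistics. arXiv:2606.08981.

Yang Y, Barron A (1999) Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27:1564–1599.

## Appendix: Proofs of Statements

### A.1. A Risk Inequality

We use a version of Stein's (1981) formula that needs no growth condition.

**Lemma 2.** *Let $u>0$ be smooth and let $L\succeq0$. Suppose that $-4\operatorname{tr}(L\nabla^2u)/u\ge G$, where $\mathbb E|G(Z)|<\infty$. Then $h=2\nabla\log u$ satisfies $\mathbb E[h'Lh]<\infty$, and*
$$R_L(Z+h(Z))-\operatorname{tr}L=\mathbb E\big[h'Lh+2(Z-\theta)'Lh\big]\le-\mathbb E\,G(Z).$$

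*Proof.* Differentiation gives $2\operatorname{div}(Lh)+h'Lh=4\operatorname{tr}(L\nabla^2u)/u\le-G$. Let $\chi_\ell(z)=\chi(z/\ell)$, where $0\le\chi\le1$ is smooth, compactly supported, and equal to one near the origin. Multiply by $\chi_\ell^2\varphi(z-\theta)$ and integrate by parts:
$$\mathbb E\big[\chi_\ell^2\,(h'Lh+2(Z-\theta)'Lh+G)\big]\le4\,\mathbb E\big[\chi_\ell\,\nabla\chi_\ell'Lh\big].$$
Put $x_\ell^2=\mathbb E[\chi_\ell^2h'Lh]$. By Cauchy–Schwarz, $x_\ell^2\le\mathbb E|G|+C'x_\ell$, with $C'$ independent of $\ell\ge1$. Fatou's lemma gives $\mathbb E[h'Lh]<\infty$. Now let $\ell\to\infty$ and use dominated convergence. □

### A.2. Proof of Lemma 1

If $j=0$, take $v(y)=\exp(p/2-\|y\|^2/4)$ and $\bar H=I$. Assume from now on that $j\ge1$, and put $q=p-2j$.

For $S\succ0$, let $g(S,y)=\det(S)^{-1/2}\exp(-y'S^{-1}y/4)$. For any symmetric $B$,
$$\frac{d}{ds}g(S+sB,y)\Big|_{s=0}
=g\cdot\Big(\tfrac14y'S^{-1}BS^{-1}y-\tfrac12\operatorname{tr}(BS^{-1})\Big)
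=\operatorname{tr}(B\nabla_y^2g).\tag{4}$$
For $\varepsilon>0$, define
$$F_\varepsilon(y)=\int_{\mathcal T}g(I+T,y)\,e^{-\varepsilon\operatorname{tr}T}\,dT .$$
The cone has nonempty interior in its span, and $\operatorname{tr}T\ge\|T\|_F$ on it. Hence $0<F_\varepsilon<\infty$. Each derivative of $g$ is bounded for $S\succeq I/2$ and bounded $y$, which justifies the differentiations below.

**Step 1: Translation.** Let $B\in\mathcal B$ and $s\ge0$. Since $\mathcal T+sB\subseteq\mathcal T$,
$$\int_{\mathcal T}g(I+T+sB,y)\,e^{-\varepsilon\operatorname{tr}T}dT\le e^{s\varepsilon\operatorname{tr}B}F_\varepsilon(y),$$
with equality at $s=0$. Differentiating at $s=0$ and using (4) gives
$$\operatorname{tr}(B\nabla^2F_\varepsilon)\le\varepsilon(\operatorname{tr}B)F_\varepsilon.\tag{5}$$

**Step 2: Dilation.** The substitution $T\mapsto sT$ gives
$$\int_{\mathcal T}g(sI+T,y)\,e^{-\varepsilon\operatorname{tr}T}dT=s^{-q/2}F_{s\varepsilon}(y/\sqrt s).$$
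Differentiating at $s=1$ and using (4) with $B=I$ gives
$$-\Delta F_\varepsilon=\tfrac q2F_\varepsilon+\tfrac12\,y'\nabla F_\varepsilon-\varepsilon\,\partial_\varepsilon F_\varepsilon .$$
Set $\varepsilon=e^{-t}$, and define
$$U_t=F_\varepsilon/F_\varepsilon(0),\qquad a_t=q/2+\partial_t\log F_{e^{-t}}(0).$$
Then $a_t\ge q/2$, because $F_\varepsilon(0)$ decreases in $\varepsilon$. The preceding identity becomes
$$-\Delta U_t=a_tU_t+\tfrac12\,y'\nabla U_t+\partial_tU_t.\tag{6}$$

Writing $H=(I+T)^{-1}$, we have $U_t(y)=\int e^{-y'Hy/4}\mu_t(dH)$ for a probability measure $\mu_t$ on the compact set $\mathcal H=\{0\preceq H\preceq I\}$. In particular, $0<U_t\le1$. Let $H_t=\int H\,d\mu_t$. Since $U_t(0)=1$ for all $t$, evaluating (6) at $y=0$ gives
$$\operatorname{tr}H_t=2a_t\ge q,\qquad\text{and hence}\qquad 0\le a_t\le p/2 .$$
Put $v_t=e^{a_t}U_t$. Jensen's inequality gives
$$4\log v_t(y)\ge2\operatorname{tr}H_t-y'H_ty.\tag{7}$$
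The convexity of $x\log x$ gives
$$\tfrac12\,y'\nabla U_t=\int(-y'Hy/4)\,e^{-y'Hy/4}d\mu_t\ge U_t\log U_t .$$
Therefore (6) implies
$$-\Delta U_t\ge e^{-a_t}\,v_t\log v_t+\partial_tU_t.\tag{8}$$

**Step 3: Removing the damping.** For $\tau>0$, define
$$A_\tau=\int_0^\tau e^{-a_t}dt,\qquad v^\tau=\frac1{A_\tau}\int_0^\tau U_t\,dt,\qquad H^\tau=\frac1{A_\tau}\int_0^\tau e^{-a_t}H_t\,dt .$$
Then $\tau e^{-p/2}\le A_\tau\le\tau$. The objects $v^\tau$ and $H^\tau$ are the averages of $v_t$ and $H_t$ under the probability density $e^{-a_t}/A_\tau$ on $[0,\tau]$. Thus $H^\tau\in\mathcal H$ and $\operatorname{tr}H^\tau\ge q$. Integrating (5), (8), and (7) over $t$, with Jensen's inequality for the last two, gives
$$\operatorname{tr}(B\nabla^2v^\tau)\le\frac{\operatorname{tr}B}{A_\tau},\qquad
-\Delta v^\tau\ge v^\tau\log v^\tau-\frac1{A_\tau},\qquad
4\log v^\tau\ge2\operatorname{tr}H^\tau-y'H^\tau y .$$
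Here we used $\int_0^\tau e^{-t}U_t\,dt\le1$ and $U_\tau-U_0\ge-1$.

Finally, $v^\tau=c_\tau\int e^{-y'Hy/4}\mu^\tau(dH)$, where $c_\tau=\tau/A_\tau\in[1,e^{p/2}]$ and $\mu^\tau$ is a probability measure on $\mathcal H$. Along some sequence $\tau\to\infty$, the quantities $c_\tau$ and $H^\tau$ converge and $\mu^\tau$ converges weakly. Then $v^\tau$ and its derivatives converge pointwise to a function $v$ of the same form and its derivatives. This function is smooth, positive, and bounded. Since $A_\tau\to\infty$, it satisfies (a)–(c), with $\bar H=\lim H^\tau$.

If the denominator of (1) is finite, dominated convergence gives $a_t\to q/2$ and $U_t\to F_0/F_0(0)$. The limit is then (1). □

### A.3. Proof of Theorem 1 and Corollary 1

For model $M$, Lemma 1 applies with $p=N-\dim V_M$ and $j\le J$. By the chain rule and $Q_M'Q_M=I$, we have $\operatorname{tr}(L\nabla^2u_M)\le0$ for all $L\in\mathcal L$, and $-\Delta u_M\ge u_M\log u_M$. Averaging over $M$ and using the convexity of $x\log x$ gives
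$$\operatorname{tr}(L\nabla^2u)\le0\quad(L\in\mathcal L),\qquad-\Delta u\ge u\log u .$$
Lemma 2 with $G=0$ proves safety.

Next, $u\ge w_Mu_M$. With $y=Q_M'(z-z_M)$, Lemma 1(c) gives
$$4\log u(z)\ge2\operatorname{tr}\bar H_M-y'\bar H_My-4\log(1/w_M).\tag{9}$$
Since $u$ is also bounded, $\log u(Z)$ is integrable. At $z=Z$, the vector $y$ has covariance $I$ and a mean of norm $\operatorname{dist}(\theta,V_M)$. Hence
$$\mathbb E[y'\bar H_My]\le\operatorname{tr}\bar H_M+\operatorname{dist}(\theta,V_M)^2 .$$
Lemma 2 with $L=I$ and $G=4\log u$ now gives
$$R(\hat\theta)\le N-\operatorname{tr}\bar H_M+\operatorname{dist}(\theta,V_M)^2+4\log(1/w_M).$$
Since $\operatorname{tr}\bar H_M\ge N-\dim V_M-2J$, this proves (2). Corollary 1 follows by inserting the stated weights and $\dim V_M\le d_x$. □

### A.4. Proof of Proposition 1

We use Blyth's (1951) method. For a finite prior $\Pi$ on $\mathbb R^d$, Brown's (1971) identity states that the minimal integrated risk is
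$$d\,\Pi(\mathbb R^d)-\mathcal I(\Pi*\varphi),\qquad\text{where }\ \mathcal I(f)=\int\|\nabla f\|^2/f .$$

Write $\theta_i=(b_i,\alpha_i)$ in orthonormal coordinates, where $\alpha_i\in\mathbb R^{d_n}$ lies along the SKU-level columns. The component $b_i\in\mathbb R^p$, with $p\le2$, is fixed by the pooled coefficients, whereas $\alpha_i$ is free. After a translation, $b_i=0$.

Fix the parameters of the other items. Their data then act as independent randomization, which cannot lower a Bayes risk. By safety, $d-R_i\ge0$ for every $\theta_i\in\mathbb R^d$. For a finite measure $\lambda$ on $\mathbb R^p$, the prior $\Pi=(\delta_0+\lambda)\otimes N(0,tI)$ therefore gives
$$\mathbb E_{\alpha_i\sim N(0,tI)}\big[d-R_i(0,\alpha_i)\big]\le\mathcal I(\varphi+\lambda*\varphi)+\frac{(1+\lambda(\mathbb R^p))\,d_n}{1+t}.\tag{10}$$

The first term vanishes if $p=0$. For $p\in\{1,2\}$, let $\lambda$ have density $A\zeta^2$, where
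$$\zeta(x)=\min\{1,(1-\log\|x\|/\log\ell)_+\}.$$
Convolution does not increase $\mathcal I$, so
$$\mathcal I(\varphi+\lambda*\varphi)\le2\int\frac{\|\nabla\varphi\|^2}{\varphi+A\,\mathbf 1_{\{\|x\|\le1\}}*\varphi}+8A\int\|\nabla\zeta\|^2 .$$
The first integral tends to zero as $A\to\infty$, by dominated convergence. The second tends to zero as $\ell\to\infty$, because $p\le2$.

Choosing $A$, then $\ell$, and then $t$ makes the right side of (10) arbitrarily small. The choices do not depend on $i$ or on the other parameters. Now draw all $\alpha_i$ independently from $N(0,tI)$ and sum over $i$. This shows that $\sup R\ge nd$. Safety gives the reverse inequality. □

### A.5. Proof of Proposition 2

Put $b=S_1/((\nu_1+2)\sigma^2)$, $\rho=\sigma^2/s^2$, and $u_\rho(z)=u(\sqrt\rho\,z)$. Then $\tilde\theta=Z+2b\nabla\log u_\rho(Z)$, and $b$, $\rho$, and $Z$ are independent. The moments of the chi-squared distribution give
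$$\mathbb Eb=\mathbb Eb^2=\frac{\nu_1}{\nu_1+2}=:\kappa_1,\qquad\mathbb E\rho=\mathbb E\rho^2=\frac{\nu_2-4}{\nu_2-2}=:\kappa_2 .$$
Given $\rho$, the difference $R_L-\operatorname{tr}L$ is thus $\kappa_1$ times the same difference for $Z+2\nabla\log u_\rho(Z)$. Since $\operatorname{tr}(L\nabla^2u_\rho)\le0$, Lemma 2 gives safety.

We also have $-\Delta u_\rho\ge\rho\,u_\rho\log u_\rho$. Lemma 2 and (9), with $z_M=0$, give
$$N-R(\tilde\theta)\ge\kappa_1\,\mathbb E\Big[(2\rho-\rho^2)\operatorname{tr}\bar H_M-\rho^2\operatorname{dist}(\theta,V_M)^2-4\rho\log(1/w_M)\Big].$$
Each of $2\rho-\rho^2$, $\rho^2$, and $\rho$ has mean $\kappa_2$, which proves the claim. □

### A.6. Proof of Theorem 2

Condition on $Z_{-i}$. The sharp Sobolev inequality (Aubin 1976, Talenti 1976) states that, for $r\ge3$ and smooth compactly supported $v$ on $\mathbb R^r$,
$$\|\nabla v\|_2^2\ge C_r\|v\|_{2r/(r-2)}^2,\qquad C_r=\pi r(r-2)\big(\Gamma(r/2)/\Gamma(r)\big)^{2/r}.$$
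By duality, the Newtonian potential $\mathcal N=(-\Delta)^{-1}$ maps $L^{2r/(r+2)}$ to $L^{2r/(r-2)}$ with norm at most $1/C_r$.

Stirling's formula reads $\Gamma(x)=\sqrt{2\pi}\,x^{x-1/2}e^{-x+\eta(x)}$, with $0<\eta(x)<1/(12x)$. It gives
$$\Gamma(r/2)/\Gamma(r)>\sqrt2\,e^{-1/(12r)}\big(e/(2r)\big)^{r/2}>\big(e/(2r)\big)^{r/2}.$$
Hence $C_r>\pi e(r-2)/2$.

Let $W=\tfrac12\pi e(r-2)f^{2/r}$. Since $f$ is a density, $\|W\|_{r/2}<C_r$. By Hölder's inequality, $v\mapsto\mathcal N(Wv)$ is a strict contraction on $L^{2r/(r-2)}$. It also preserves positivity. The series
$$u=\sum_{l\ge0}(\mathcal NW)^l\,\mathcal N\varphi$$
therefore converges. Its sum satisfies $u\ge\mathcal N\varphi>0$ and solves $-\Delta u=Wu+\varphi$ in distributions. Since $W$ and $\varphi$ are smooth, elliptic regularity shows that $u$ is smooth. The series also shows that $u$ depends measurably on $Z_{-i}$.

Take $\hat\theta_i=Z_i+2\nabla\log u(Z_i)$. We have $-4\Delta u/u\ge4W$, and $W\in L^{r/2}$ is integrable against every Gaussian density. Lemma 2 gives (3). Since $G>0$, we have $R_i<r$.

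Finally, $\mathbb E\log f(Z_i\mid Z_{-i})=-D-\frac r2\log(2\pi e)$. Jensen's inequality gives $\mathbb EG\ge(r-2)e^{-2D/r}$. The last bound follows from $e^{-x}\ge1-x$. □

### A.7. Proof of Theorem 3(a)

Call $a=(D_s,D_c,D_n,k)$ a *type*. There are $3^dK$ types. We build a safe rule for each type from sequential Bayes forecasts, in the manner of Yang and Barron (1999), and then combine the rules.

**Step 1: Forecasts.** Fix a type. Orthogonalize the columns of $X_i$ in the order $D_n,D_c,D_s$. This splits $Z_i$ into independent parts $Z_i^n,Z_i^c,Z_i^s$ of dimensions $d_n,d_c,d_s$. Under a structure of this type, the mean of $Z_i^s$ is linear in the department-level coefficients alone. Given the cluster of item $i$, the mean of $Z_i^c$ is linear in $\gamma$.

Give $\gamma$ the prior $N(0,I)$, and give the items independent uniform cluster labels. Let $f^s$ and $f^c$ be the resulting marginal densities of $(Z_i^s)_{i\le n}$ and $(Z_i^c)_{i\le n}$. Use their conditional densities, given items $1,\dots,i-1$, as forecasts for $Z_i^s$ and $Z_i^c$. These forecasts are Gaussian location mixtures. They are therefore smooth, positive, and at most $(2\pi)^{-r/2}$ in dimension $r$.

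Apply Theorem 2 to each of $Z_i^s$ and $Z_i^c$ that has dimension at least three, and leave the other parts unchanged. Call the result $\hat\theta_{i,a}$, and let $G_{i,a}$ be the sum of the corresponding terms $G$ in (3). For every $\theta$,
$$\mathbb E\big[\|\hat\theta_{i,a}-\theta_i\|^2\,\big|\,Z_{<i}\big]\le d-\mathbb E[G_{i,a}\mid Z_{<i}],\qquad0\le G_{i,a}\le ed.\tag{11}$$

**Step 2: The true type.** For any matrix $A$, the formula for the KL divergence between Gaussians gives
$$2\,\mathrm{KL}\big(N(A\gamma,I)\,\|\,N(0,I+AA')\big)\le\|\gamma\|^2+\log\det(I+A'A).$$
For the linear maps in Step 1, $\|A\|_{\rm op}^2\le n\Lambda$, so the right side is at most $\omega$. The true labels have prior probability $k^{-n}$. Thus the KL errors of $f^s$ and $f^c$ are at most $\omega/2$ and $n\log k+\omega/2$, respectively.

By the chain rule, these errors are the sums over $i$ of the forecast errors. The bound $\mathbb EG\ge(r-2)e^{-2D/r}$ and Jensen's inequality give
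$$\frac1n\sum_i\mathbb EG_{i,a}\ge(d_s-2)_+\,e^{-\omega/(nd_s)}+(d_c-2)_+\,k^{-2/d_c}e^{-\omega/(nd_c)}\ge d_s+d_c-\psi-4-\frac{2\omega}n .\tag{12}$$
A term with dimension zero is read as zero.

**Step 3: Combining the types.** For $E$ experts with gains in $[0,b]$, suitably tuned exponential weights have regret at most $b\sqrt{n\log(E)/2}$ on every sequence of length $n$ (Cesa-Bianchi and Lugosi 2006, Theorem 2.2). Applied to the observable gains $G_{i,a}$, this gives positive weights $\pi_{i,a}$ that sum to one over $a$ and depend only on $Z_{<i}$. Since $e/\sqrt2<2$, they satisfy
$$\sum_i\sum_a\pi_{i,a}G_{i,a}\ge\max_a\sum_iG_{i,a}-2d\sqrt{n\log(3^dK)}.\tag{13}$$

Set $\hat\theta_i=\sum_a\pi_{i,a}\hat\theta_{i,a}$. By convexity and (11),
$$R_i\le d-\mathbb E\sum_a\pi_{i,a}G_{i,a}\le d .$$
If $d\ge3$, the type with all features at the department level has $G_{i,a}>0$, so $R_i<d$. Summing over $i$ and using (12) and (13) completes the proof. □

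### A.8. Proof of Theorem 3(b)

We may take $\theta_i=\sqrt m\,\beta_i/\sigma$. Put $r=d_c$. In these coordinates, fix cluster centers $x_1,\dots,x_k\in\mathbb R^r$ and set the department-level coefficients to zero. Draw independent uniform labels and independent $N(0,t)$ SKU-level coordinates.

The Bayes risk per item is $d_nt/(1+t)+\mathrm{mmse}(x)$, where $\mathrm{mmse}(x)$ is the Bayes risk for one uniformly drawn center observed in standard Gaussian noise. Letting $t\to\infty$, it suffices to find centers with $\mathrm{mmse}(x)\ge\psi-C(1+\psi^{3/4})$. This is trivial for $\psi<256$ if $C\ge256$, so assume that $\psi\ge256$.

We use random centers. The underlying phase transition is known (Merhav et al. 2010), but we need a bound that is uniform in $r$ and $k$.

**Step 1: Reduction to one posterior weight.** Put $\xi=\psi^{3/4}$, so that $\xi\le\psi/4\le\frac12\log k$. Choose $P>0$ such that $\frac r2\log(1+P)=\log k-\xi$, and put $\bar\psi=rP/(1+P)$. The map $s\mapsto r(1-e^{-2s/r})$ is increasing and 2-Lipschitz on $s\ge0$. Hence $\psi-2\xi\le\bar\psi\le\psi$.

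Draw the centers independently from $N(0,PI)$. By symmetry, we may take the observation to be $Y=x_1+\epsilon$, with $\epsilon\sim N(0,I)$. Let $f_0$ be the density of $N(0,(1+P)I)$, and put
$$\ell_c=\varphi(Y-x_c)/f_0(Y),\qquad\rho_c=\ell_c\Big/\sum_{c'}\ell_{c'} .$$
Then $\mathbb E\,\mathrm{mmse}(x)=\mathbb E\|x_1-\sum_c\rho_cx_c\|^2$.

Let $x^\perp$ denote the part of $x$ orthogonal to $Y$. Changing the signs of all $x_c^\perp$ with $c\ge2$ preserves the joint distribution and the weights. The cross term therefore vanishes, and
$$\mathbb E\,\mathrm{mmse}(x)\ge\mathbb E\big[(1-\rho_1)^2\|x_1^\perp\|^2\big].$$
The variable $\|x_1^\perp\|^2$ is distributed as $(\bar\psi/r)\chi^2_{r-1}$. Its mean is at least $\bar\psi-1$, and its second moment is at most $\bar\psi^2$. By Cauchy–Schwarz and $\rho_1^2\le\rho_1$,
$$\mathbb E\,\mathrm{mmse}(x)\ge\bar\psi-1-2\bar\psi\sqrt{\mathbb E\rho_1}.\tag{14}$$

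**Step 2: The true center has little weight.** We have
$$\log\ell_1=\log k-\xi+\tfrac12\big(\|Y\|^2/(1+P)-\|\epsilon\|^2\big),$$
which has mean $\log k-\xi$ and variance $\bar\psi$. Put $b=ke^{-\xi/2}$. Chebyshev's inequality gives $\mathbb P(\ell_1>b)\le4\psi^{-1/2}$. Let $\alpha(Y)=\mathbb P(\ell_1\le b\mid Y)$. By Markov's inequality, $\mathbb P(\alpha(Y)<1/2)\le8\psi^{-1/2}$.

Given $Y$, the variables $\ell_c\mathbf 1\{\ell_c\le b\}$ with $c\ge2$ are independent. By Bayes' formula, each has mean $\alpha(Y)$, and hence second moment at most $b\,\alpha(Y)$. When $\alpha(Y)\ge1/2$, Chebyshev's inequality shows that their sum is below $(k-1)/4$ with probability at most $8b/(k-1)\le16e^{-\xi/2}$.

Outside these three events, $\rho_1\le4b/(k-1)\le8e^{-\xi/2}$. Thus
$$\mathbb E\rho_1\le12\psi^{-1/2}+24e^{-\xi/2}=O(\psi^{-1/2}).$$
By (14), $\mathbb E\,\mathrm{mmse}(x)\ge\psi-C(1+\psi^{3/4})$. Some realization of the centers attains this bound, and it does not depend on $n$. □
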